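\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rowsp}{rowsp}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Sharp Thresholds in the $q$-Brickell--Davenport Theorem}
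\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Byrne, Dinesen, Freij-Hollanti and Hollanti proved a $q$-analogue of the Brickell--Davenport theorem for ideal, perfect and connected $q$-polymatroid ports, and asked for an extension beyond the ideal case. We show that every perfect non-degenerate port with information ratio below $3/2$ has the access structure of a $q$-matroid port, and that its normalized rank function on the participant space is approximated by a uniquely determined $q$-matroid, with equality at ratio one. Connectivity is not required. For ports of $\F_q$-linear rank-metric codes, the same holds below $2-1/q$. Both thresholds are sharp for every prime power $q$. The proofs rest on a $q$-analogue of Seymour's theorem: a perfect non-degenerate $q$-access structure is a $q$-matroid port if and only if all its non-degenerate minors of dimension at most three are.
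\end{abstract}

\section{Introduction}

In a linearly coded network, a wiretapper sees linear combinations of the packets sent by the source \cite{CaiYeung}. What these reveal about the message depends only on the span of their coefficient vectors. The security of an encoding, for instance one built from rank-metric codes \cite{SilvaKschischang}, is therefore a property of a lattice of subspaces, in the way that the security of a secret sharing scheme is a property of a lattice of subsets.

For secret sharing, efficiency is known to force combinatorial structure. Brickell and Davenport \cite{BD} proved that if the shares of a perfect scheme are no larger than the secret, then its access structure is a matroid port. By an earlier theorem of Lehman \cite{Lehman}, a connected matroid is determined by its port. Seymour \cite{Seymour} found the forbidden minors for matroid ports, which consist of three small structures and an infinite family. Mart\'i-Farr\'e and Padr\'o \cite{MFP} bounded the share size for each of these minors and deduced that the conclusion of Brickell and Davenport persists as long as the information ratio, that is, the size of the largest share divided by the size of the secret, is below $3/2$.

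The corresponding theory for subspaces was initiated by Byrne, Dinesen, Freij-Hollanti and Hollanti \cite{ISIT,BDFH}, using $q$-matroids \cite{JP} and $q$-polymatroids \cite{GJLR,Shiromoto}. They expressed the leakage of nested coset coding through ports of $q$-polymatroids. They also proved a $q$-Brickell--Davenport theorem: if a port is ideal, perfect and connected, and its secret space has rank and dimension one, then the $q$-polymatroid restricts to a $q$-matroid on the participant space $P$. Two questions were left open in \cite[Section IV]{BDFH}. The first is whether the theorems of Seymour and of Mart\'i-Farr\'e and Padr\'o have counterparts in the rank metric. The second is which weaker hypotheses make the whole $q$-polymatroid a $q$-matroid.

\subsection{Contributions and Related Work}

We answer the first question and contribute to the second. In the following summary, ports and $q$-access structures are perfect and non-degenerate, and $\sigma$ denotes the information ratio.

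\begin{itemize}
\item We characterize $q$-matroid ports by two mutually dual local conditions. As a consequence, a $q$-access structure is a $q$-matroid port if and only if its non-degenerate minors of dimension at most three are (Theorem~\ref{thm:seymour}). For each $q$ there are thus only finitely many forbidden minors.
\item We prove that a generalized $q$-polymatroid port with $\sigma<3/2$ has the access structure of a $q$-matroid port. The access structure determines the $q$-matroid on $P$, and the normalized rank function of the $q$-polymatroid differs from it on $P$ by at most $(\sigma-1)\dim P$ (Theorem~\ref{thm:main}). The case $\sigma=1$ gives the theorem of \cite{BDFH} without connectivity and for secret spaces of any dimension.
\item For ports of $\F_q$-linear rank-metric codes, which include those of nested coset coding, we prove the same conclusions for $\sigma<2-1/q$ (Theorem~\ref{thm:linear}). One access structure of dimension three shows that neither $3/2$ nor $2-1/q$ can be increased, for any $q$.
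\end{itemize}

For the second question, the sufficient condition in \cite{BDFH} is that the port be ideal, perfect and connected for every complement of the secret space. We show that ideality and connectivity can be replaced by non-degeneracy at a single complement, and that no complement can be omitted in general (Corollary~\ref{cor:whole} and Example~\ref{ex:complement}).

One can apply the classical theorem of \cite{MFP} to the projective points of $P$, regarded as participants. This gives a matroid, but not necessarily a $q$-matroid; see Remark~\ref{rem:classical}. We follow the plan of \cite{MFP}, which is to bound the information ratio on forbidden minors, but we find those minors by a direct argument that does not use Seymour's theorem. The argument depends on the fact that a projective line has at least three points. To assemble the $q$-matroid we use the description of $q$-matroids by colourings of covers, due to Bollen, Crapo and Jurrius \cite{BCJ}.

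Since \cite{BDFH}, Bonini and Dinesen \cite{BoniniDinesen} have shown that almost affine rank-metric codes yield $q$-matroid ports, and that a disconnected $q$-matroid can have a connected port. Dinesen \cite{Dinesen} has transferred information inequalities and linear rank inequalities to $q$-polymatroids. To our knowledge, neither a forbidden minor theorem nor a threshold above $\sigma=1$ was previously known for $q$-matroid ports.

\subsection{Organization}

Section~\ref{sec:prelim} fixes terminology and gives a tool for constructing ports. In Section~\ref{sec:local} we build a $q$-matroid from the two local conditions. Section~\ref{sec:ratio} contains the characterization of $q$-matroid ports and the threshold $3/2$. Section~\ref{sec:codes} treats rank-metric codes and coset coding, and Section~\ref{sec:conclusions} lists some remaining problems.

\section{Preliminaries}\label{sec:prelim}

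Let $q$ be a prime power. For a finite-dimensional $\F_q$-space $E$, we write $\L(E)$ for its lattice of subspaces and $\P(E)$ for its set of one-dimensional subspaces, or points. If $V$ is a hyperplane of $W$, we write $V\lessdot W$ and call this pair a \emph{cover}. An interval $[A,D]=\{V\mid A\le V\le D\}$ with $\dim D/A=2$ is a \emph{diamond}. The $q+1\ge3$ spaces strictly between $A$ and $D$ are its \emph{middle spaces}. Any two distinct middle spaces have intersection $A$ and sum $D$.

\subsection{\texorpdfstring{$q$}{q}-Polymatroids and Rank-Metric Codes}

\begin{definition}
A \emph{$q$-polymatroid} $\M=(E,\rho)$ is given by a function $\rho\colon\L(E)\to\mathbb{Q}$ that is monotone, satisfies $0\le\rho(V)\le\dim V$, and is submodular, meaning that
\[
\rho(V+W)+\rho(V\cap W)\le\rho(V)+\rho(W)\qquad\text{for all }V,W\le E.
\]
It is a \emph{$q$-matroid} if $\rho$ takes integer values.
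\end{definition}

We put $\rho(V\,|\,W)=\rho(V+W)-\rho(W)$. This quantity does not increase when $W$ is enlarged. The restriction of $\M$ to $P\le E$ is denoted by $\M|_P$.

A \emph{rank-metric code} is an $\F_q$-subspace $\C\le\F_q^{n\times m}$. For a space of row vectors $V\le\F_q^n$, set
\begin{equation}\label{eq:code}
N_V=\{C\in\C\mid vC=0\text{ for all }v\in V\},\qquad \rho_\C(V)=\frac{\dim\C-\dim N_V}{m}.
\end{equation}
Then $\M_\C=(\F_q^n,\rho_\C)$ is a $q$-polymatroid \cite{GJLR,Shiromoto}.

\subsection{\texorpdfstring{$q$}{q}-Access Structures and Ports}

The following notions are taken from \cite{BDFH}.

\begin{definition}
A \emph{$q$-access structure} on $\L(P)$ is a pair $\S=(\Gamma,\A)$ of disjoint subsets of $\L(P)$, where $\Gamma$ is closed upwards and $\A$ is closed downwards. Members of $\Gamma$ are \emph{reconstructing spaces} and members of $\A$ are \emph{privacy spaces}. The structure is \emph{perfect} if $\Gamma\cup\A=\L(P)$, and \emph{non-degenerate} if $0\in\A$ and $P\in\Gamma$. It is \emph{connected} if each point of $P$ lies in a minimal member of $\Gamma$.
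\end{definition}

A \emph{minor} of $\S$ is the structure induced on an interval $[A,D]\cong\L(D/A)$, and its dimension is $\dim D/A$. The \emph{dual} $\S^*$ is obtained by applying $V\mapsto V^\perp$, for a non-degenerate symmetric bilinear form on $P$, and exchanging the two families. Dualizing a statement about $\S$ thus amounts to reversing inclusions, exchanging sums with intersections, and exchanging $\Gamma$ with $\A$.

\begin{definition}
Let $\M=(E,\rho)$ be a $q$-polymatroid and let $E=P_0\oplus P$ with $\rho(P_0)>0$ and $P\ne0$. The \emph{generalized $q$-polymatroid port} $\S_{P_0,P}(\M)$ is the $q$-access structure with
\[
\Gamma=\{V\le P\mid\rho(P_0\,|\,V)=0\},\qquad \A=\{V\le P\mid\rho(P_0\,|\,V)=\rho(P_0)\}.
\]
Its \emph{information ratio} is $\sigma=\max_{p\in\P(P)}\rho(p)/\rho(P_0)$. It is \emph{ideal} if $\rho(p)=\rho(P_0)$ for every $p\in\P(P)$.
\end{definition}

Note that $\sigma$ depends on $\M$ and not only on $(\Gamma,\A)$. We say that a $q$-access structure on $\L(P)$ \emph{is a $q$-matroid port} if it equals $\S_{P_0',P}(\M')$ for some $q$-matroid $\M'$ on a space $P_0'\oplus P$ with $\dim P_0'=1$. The result that we strengthen is the following.

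\begin{theorem}[{\cite[Section IV]{BDFH}}]\label{thm:BDFH}
If $\S_{P_0,P}(\M)$ is ideal, perfect and connected, and $\rho(P_0)=\dim P_0=1$, then $\M|_P$ is a $q$-matroid.
\end{theorem}

\subsection{Constructing Ports}

A port involves only the ranks of the spaces $V$ and $V+P_0$ with $V\le P$. The next lemma supplies the remaining ranks. Its proof is the usual convolution of a submodular function with the dimension; see \cite{CeriaJurrius} for this device in $q$-matroid theory and \cite{IKS} for the general theory of one-dimensional extensions. We write $\one_\A$ for the indicator function of $\A$.

\begin{lemma}\label{lem:extension}
Let $\S=(\Gamma,\A)$ be a perfect non-degenerate $q$-access structure on $\L(P)$. Let $f\colon\L(P)\to\mathbb{Q}$ satisfy $f(0)=0$, and suppose that $f$ and $g=f+\one_\A$ are monotone and submodular. Put $c=\max_{p\in\P(P)}f(p)$. Then $c\ge1$, and there is a $q$-polymatroid $\M=(P_0\oplus P,\rho)$ with $\dim P_0=1$ such that
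\[
\rho(V)=f(V)/c\quad\text{and}\quad\rho(V+P_0)=g(V)/c\qquad\text{for all }V\le P.
\]
Its port is $\S$ and has information ratio $c$. If $f$ is integer-valued and $c=1$, then $\M$ can be taken to be a $q$-matroid.
\end{lemma}

\begin{proof}
By submodularity, $f$ increases by at most $c$ along any cover, and hence so does $g$. There is a cover $V\lessdot W$ with $V\in\A$ and $W\in\Gamma$. For it we have $f(W)=g(W)\ge g(V)=f(V)+1$, so $c\ge1$.

The spaces $V$ and $V+P_0$, for $V\le P$, form a sublattice $\K$ of $\L(P_0\oplus P)$. Define $h(V)=f(V)$ and $h(V+P_0)=g(V)$. Then $h$ is monotone on $\K$, and $h(Y')-h(Y)\le c\dim(Y'/Y)$ whenever $Y\le Y'$ in $\K$. It is also submodular, since the only case not covered by the hypotheses is
\[
g(V+W)+f(V\cap W)\le f(V)+g(W),
\]
which follows from the submodularity of $f$ and $\one_\A(V+W)\le\one_\A(W)$. For $X\le P_0\oplus P$ let
\[
\tilde h(X)=\min_{Y\in\K}\bigl\{h(Y)+c\,(\dim X-\dim(X\cap Y))\bigr\}.
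\]
Since $\dim X-\dim(X\cap Y)=\dim((X+Y)/Y)$, the function $\tilde h$ is monotone. Taking $Y=0$ gives $0\le\tilde h(X)\le c\dim X$. For $X,Y\in\K$ we have $h(X)\le h(X+Y)\le h(Y)+c\dim((X+Y)/Y)$, so $\tilde h=h$ on $\K$.

Let $Y$ and $Y'$ attain the minimum for $X$ and $X'$. As $(X\cap Y)+(X'\cap Y')\le(X+X')\cap(Y+Y')$, we have
\[
\dim(X\cap Y)+\dim(X'\cap Y')\le\dim\bigl((X+X')\cap(Y+Y')\bigr)+\dim(X\cap X'\cap Y\cap Y').
\]
Using $Y+Y'$ for $X+X'$ and $Y\cap Y'$ for $X\cap X'$ now shows that $\tilde h$ is submodular. The function $\rho=\tilde h/c$ has all the stated properties.
\end{proof}

\section{Local Conditions for \texorpdfstring{$q$}{q}-Matroid Ports}\label{sec:local}

In this section $\S=(\Gamma,\A)$ is a perfect non-degenerate $q$-access structure on $\L(P)$, and all spaces are subspaces of $P$. We consider two conditions.

\begin{enumerate}
\item[(P1)] If a diamond $[A,D]$ has at least two middle spaces in $\Gamma$ and a middle space $Z\in\A$, then $Z+U\in\A$ for every $U\in\A$ with $A\lessdot U$.
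\item[(P2)] If a diamond $[A,D]$ has at least two middle spaces in $\A$ and a middle space $Y\in\Gamma$, then $Y\cap U\in\Gamma$ for every $U\in\Gamma$ with $U\lessdot D$.
\end{enumerate}

Condition (P2) for $\S$ is condition (P1) for $\S^*$. We will show that together they make $\S$ a $q$-matroid port. The rank function will be specified by its increments along covers.

\begin{definition}\label{def:weight}
A cover $V\lessdot W$ is
\begin{enumerate}
\item \emph{critical} if $V\in\A$ and $W\in\Gamma$;
\item \emph{redundant} if $V,W\in\A$, and $X+W\in\A$ for all $X\in\A$ with $V\le X$;
\item \emph{essential} if $V,W\in\Gamma$, and $X\cap V\in\Gamma$ for all $X\in\Gamma$ with $X\le W$.
\end{enumerate}
Its \emph{weight} $w(V,W)$ is $1$ if it is critical, essential, or a non-redundant cover within $\A$. Otherwise $w(V,W)=0$.
\end{definition}

Duality exchanges redundant and essential covers.

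\begin{lemma}\label{lem:diamond}
Assume (P1) and (P2), and let $[A,D]$ be a diamond.
\begin{enumerate}
\item If at least two middle spaces are in $\Gamma$, then $A\lessdot Z$ is redundant for every middle space $Z\in\A$.
\item If at least two middle spaces are in $\A$, then $Y\lessdot D$ is essential for every middle space $Y\in\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By duality it suffices to prove 1). Let $A\le X\in\A$. We show that $X+Z\in\A$ by induction on $\dim X/A$, for all such diamonds at once. This is clear if $X=A$ or $Z\le X$. Otherwise choose $U$ with $A\lessdot U\le X$, so that $U\in\A$ and $U\ne Z$. By (P1) we have $Z+U\in\A$. Hence $Z+U\neq D$, and so $U\not\le D$. The map $V\mapsto V+U$ is then an isomorphism from $[A,D]$ to $[U,D+U]$. The latter diamond has two middle spaces in $\Gamma$ and the middle space $Z+U\in\A$. By induction, $X+Z=X+(Z+U)\in\A$.
\end{proof}

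The main step is to extend this test for redundancy from diamonds to longer intervals. Call $(A,Z,G)$ a \emph{frame} if $A\lessdot Z$, $Z\in\A$, and $G$ is minimal among the reconstructing spaces containing $Z$. A \emph{transversal} of the frame is a hyperplane of $G$ that contains $A$ but not $Z$.

\begin{lemma}\label{lem:frame}
Assume (P1) and (P2). If two distinct transversals of a frame $(A,Z,G)$ lie in $\Gamma$, then $A\lessdot Z$ is redundant.
\end{lemma}

\begin{proof}
Let $Y_1,Y_2\in\Gamma$ be distinct transversals. Suppose that some transversal $W$ lies in $\A$. The space $(Y_1\cap W)+Z$ is a hyperplane of $G$ containing $Z$, so it lies in $\A$ and differs from $W$. The diamond $[Y_1\cap W,G]$ thus has two middle spaces in $\A$, and (P2) gives $Y_1\cap Y_2\in\Gamma$. But then $(Y_1\cap Y_2)+Z$ is a reconstructing hyperplane of $G$ containing $Z$, contrary to the minimality of $G$. Hence all transversals lie in $\Gamma$.

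It remains to prove that $A\lessdot Z$ is redundant for every frame $(A,Z,G)$ whose transversals all lie in $\Gamma$. We use induction on $\dim P/A$. If $\dim G/A=2$, then the $q\ge2$ transversals are middle spaces of $[A,G]$, and Lemma~\ref{lem:diamond} applies. So let $\dim G/A\ge3$. We claim that
\begin{equation}\label{eq:claim}
A\le V,\quad V\cap G\ne A,\quad V+Z\in\Gamma\quad\Longrightarrow\quad V\in\Gamma.
\end{equation}
To see this, choose $U$ with $A\lessdot U\le V\cap G$. If $U=Z$ there is nothing to prove. Otherwise $U+Z<G$, so $(U,U+Z,G)$ is a frame. Its transversals are transversals of $(A,Z,G)$. By induction $U\lessdot U+Z$ is redundant, so $V\in\A$ would imply $V+Z\in\A$. This proves \eqref{eq:claim}.

Suppose now that $A\le X\in\A$ and $X+Z\in\Gamma$. Then $X\ne A$, and $X\cap G=A$ by \eqref{eq:claim}. Choose $R$ with $A\lessdot R\le X$, so that $R\in\A$ and $R\not\le G$. We obtain a contradiction in each of two cases.

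Suppose first that $R+Z\in\A$. Choose a minimal $G'\in\Gamma$ with $R+Z\le G'\le R+G$. Then $(R,R+Z,G')$ is a frame. Let $Y$ be one of its transversals. We have $Y+Z=G'\in\Gamma$, and therefore $Y\ne R$. The modular law gives $Y=R+(Y\cap G)$, so $Y\cap G\ne A$, and $Y\in\Gamma$ by \eqref{eq:claim}. By induction $R\lessdot R+Z$ is redundant. This contradicts $X+Z\in\Gamma$.

Suppose next that $R+Z\in\Gamma$. Choose $U\neq Z$ with $A\lessdot U\le G$, and put $L=U+Z$ and $D=L+R$. Then $L\in\A$ because $Z\le L<G$, and $\dim D/A=3$. By \eqref{eq:claim} we have $U+R\in\Gamma$. Both $L$ and $R+Z$ are middle spaces of the diamond $[Z,D]$. If this diamond had two middle spaces in $\A$, then (P2) would give $R=(R+Z)\cap(U+R)\in\Gamma$, which is false. It therefore has $q\ge2$ middle spaces in $\Gamma$, and $Z\lessdot L$ is redundant by Lemma~\ref{lem:diamond}. Take a hyperplane $W$ of $G$ that contains $Z$ but not $L$. Then $W\in\A$ and $W+L=G\in\Gamma$, a contradiction.
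\end{proof}

Call an interval $[A,G]$ \emph{principal} if $A\in\A$ and $\Gamma\cap[A,G]$ has a least element. For example, $[A,G]$ is principal if $A\in\A$ and $G$ is minimal among the reconstructing spaces containing $A$.

\begin{lemma}\label{lem:principal}
Assume (P1) and (P2).
\begin{enumerate}
\item A principal interval contains no redundant cover.
\item If $[Z,G]$ is principal and $A\lessdot Z$ is not redundant, then $[A,G]$ is principal.
\end{enumerate}
\end{lemma}

\begin{proof}
For 1), let $G_0$ be the least reconstructing space of a principal interval $[A,G]$, and let $V\lessdot W$ be a cover in this interval with $W\in\A$. The linear forms on $G/V$ that vanish on $W/V$, and those that vanish on $(G_0+V)/V$, form two proper subspaces of the dual of $G/V$. A vector space is not the union of two proper subspaces, so some hyperplane $X$ of $G$ contains $V$ but neither $W$ nor $G_0$. Then $X\in\A$ and $X+W=G\in\Gamma$.

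For 2), let $G_0$ be the least element of $\Gamma\cap[Z,G]$. Consider any hyperplane $Y$ of $G$ containing $G_0$, and choose a hyperplane $W$ of $G$ that contains $Z$ but not $G_0$. The diamond $[Y\cap W,G]$ lies in $[Z,G]$, and $Y$ is its only middle space containing $G_0$. The other $q$ middle spaces are in $\A$, so $Y\lessdot G$ is essential by Lemma~\ref{lem:diamond}. Intersecting with all such $Y$ in turn gives
\begin{equation}\label{eq:meet}
X\cap G_0\in\Gamma\qquad\text{for all }X\in\Gamma\text{ with }X\le G.
\end{equation}
This also holds trivially if $G_0=G$.

Now $(A,Z,G_0)$ is a frame. Every $X\in\Gamma\cap[A,G_0]$ satisfies $X+Z=G_0$, so it is either $G_0$ or a transversal. By Lemma~\ref{lem:frame}, at most one transversal lies in $\Gamma$. Thus $\Gamma\cap[A,G_0]$ has a least element, and by \eqref{eq:meet} this element is also least in $\Gamma\cap[A,G]$.
\end{proof}

We can now verify that the weights fit together on every diamond. The passage from diamonds to a rank function, at the end of the next proof, follows \cite[Section 2]{BCJ}.

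\begin{proposition}\label{prop:construct}
Assume (P1) and (P2). There is a unique function $r_\S\colon\L(P)\to\mathbb{Z}$ with $r_\S(0)=0$ and $r_\S(W)-r_\S(V)=w(V,W)$ for all covers $V\lessdot W$. Moreover, $\S$ is the port of a $q$-matroid, with a one-dimensional secret space, whose restriction to $P$ is $(P,r_\S)$.
\end{proposition}

\begin{proof}
Let $w'$ be obtained from $w$ by giving weight $0$ to the critical covers. We show that for $u\in\{w,w'\}$ and every diamond $[A,D]$:
\begin{enumerate}
\item[(D1)] the sum $u(A,X)+u(X,D)$ is the same for all middle spaces $X$;
\item[(D2)] $u(X,D)\le u(A,X')$ for any two distinct middle spaces $X$ and $X'$.
\end{enumerate}

Suppose first that $D\in\A$, so that $w=w'$ on the diamond. If $A\lessdot X'$ is redundant, then so is $X\lessdot X+X'=D$, directly from the definition. This is (D2). If the sum in (D1) is $0$ for some $X$, then $V+D\in\A$ whenever $A\le V\in\A$, so every cover of the diamond is redundant and all sums are $0$. If the sum is $2$ for some $X$, let $G$ be minimal among the reconstructing spaces containing $D$. Then $[D,G]$ is principal. By Lemma~\ref{lem:principal}, so are $[X,G]$ and $[A,G]$, and no cover of the diamond is redundant. Hence all sums are $2$. In the remaining case all sums are $1$.

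The case $A\in\Gamma$ follows by applying the previous case to $\S^*$, because (D1) and (D2) are preserved when the order is reversed and $u$ is replaced by $1-u$.

Finally, let $A\in\A$ and $D\in\Gamma$. Since $q+1\ge3$, one of the two families contains two middle spaces. If $\Gamma$ does, then no cover $Y\lessdot D$ of the diamond is essential, as distinct middle spaces meet in $A$. By Lemma~\ref{lem:diamond}, $A\lessdot Z$ is redundant for each middle space $Z\in\A$. There is at most one such $Z$, as distinct middle spaces span $D$. The situation is dual if $\A$ contains two middle spaces. The pairs $(u(A,X),u(X,D))$ are therefore as follows.
\[
\begin{array}{l|l|c|c}
\text{two middle spaces in} & \text{middle space }X & u=w & u=w'\\ \hline
\Gamma & X\in\Gamma & (1,0) & (0,0)\\
 & X\in\A\text{ (at most one)} & (0,1) & (0,0)\\ \hline
\A & X\in\A & (1,1) & (1,0)\\
 & X\in\Gamma\text{ (at most one)} & (1,1) & (0,1)
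\end{array}
\]
In both situations (D1) and (D2) hold.

Any two distinct hyperplanes of a space $V$ are middle spaces of a diamond with top $V$. By (D1) and induction on $\dim V$, the sum of $w$ along a maximal chain from $0$ to $V$ is independent of the chain. This sum defines $r_\S(V)$. The increments of $r_\S$ are given by $w$ and those of $r_\S+\one_\A$ by $w'$, so both functions are monotone.

Given $V$ and $W$, choose maximal chains $(V_i)$ from $V\cap W$ to $V$ and $(W_j)$ from $V\cap W$ to $W$. Applying (D2) to the diamonds $[V_i+W_j,V_{i+1}+W_{j+1}]$ for successive $j$ gives
\[
u(V_i+W,V_{i+1}+W)\le u(V_i,V_{i+1}).
\]
Summing over $i$ shows that both functions are submodular. Since $r_\S$ is at most $1$ on points, Lemma~\ref{lem:extension} applies with $c=1$ and completes the proof.
\end{proof}

\section{The Information Ratio of \texorpdfstring{$q$}{q}-Polymatroid Ports}\label{sec:ratio}

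We next compare the weights of Definition~\ref{def:weight} with the rank function of an arbitrary port. For a generalized $q$-polymatroid port $\S_{P_0,P}(\M)$, we call
\[
f(V)=\rho(V)/\rho(P_0),\qquad V\le P,
\]
its \emph{normalized rank function}. The following lemma is a subspace version of the standard entropy inequalities for perfect secret sharing; see \cite{Csirmaz}.

\begin{lemma}\label{lem:increments}
Let $\S_{P_0,P}(\M)=(\Gamma,\A)$ be perfect and non-degenerate, with information ratio $\sigma$, and let $V\lessdot W\le P$.
\begin{enumerate}
\item If $V\in\A$, then $f(W)-f(V)\ge w(V,W)$.
\item If $W\in\Gamma$, then $f(W)-f(V)\le w(V,W)+\sigma-1$.
\end{enumerate}
In particular, $\sigma\ge1$.
\end{lemma}

\begin{proof}
For 1) we may assume that $w(V,W)=1$. Then there is $X\in\A$ with $V\le X$ and $X+W\in\Gamma$, where we take $X=V$ if the cover is critical. Hence
\[
\rho(W\,|\,V)\ge\rho(W\,|\,X)=\rho(W+P_0\,|\,X)\ge\rho(P_0\,|\,X)=\rho(P_0).
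\]

For 2), note that $f$ increases by at most $\sigma$ along every cover, by submodularity. We may thus assume that $w(V,W)=0$. Then $V\in\Gamma$, and there is $X\in\Gamma$ with $X\le W$ and $X\cap V\in\A$. It follows that $X+V=W$ and $X\cap V\lessdot X$. Submodularity for $X+P_0$ and $V+P_0$ gives
\[
f(W)+f(X\cap V)+1\le f(X)+f(V),
\]
so $f(W)-f(V)\le\sigma-1$. Applying 1) and 2) to a critical cover yields $\sigma\ge1$.
\end{proof}

\begin{lemma}\label{lem:failure}
Let $\S_{P_0,P}(\M)=(\Gamma,\A)$ be perfect and non-degenerate, with information ratio $\sigma$. If (P1) or (P2) fails, then some diamond $[A,D]$ in $\L(P)$ has middle spaces $Z\in\A$ and $Y\in\Gamma$ with
\begin{equation}\label{eq:failure}
f(Z)-f(A)\ge1\qquad\text{and}\qquad f(D)-f(Y)\le\sigma-1.
\end{equation}
Consequently, $\sigma\ge3/2$.
\end{lemma}

\begin{proof}
If (P1) fails at $[A,D]$ and $Z$, then $A\lessdot Z$ is not redundant. Taking two middle spaces $Y,Y'\in\Gamma$, we see from $Y\cap Y'=A$ that $Y\lessdot D$ is not essential. A failure of (P2) gives the same two properties by duality. Lemma~\ref{lem:increments} now yields \eqref{eq:failure}. As $Z\lessdot D$ and $A\lessdot Y$ are critical, the same lemma gives $f(D)-f(Z)\ge1$ and $f(Y)-f(A)\le\sigma$. Therefore $2\le f(D)-f(A)\le2\sigma-1$.
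\end{proof}

\begin{theorem}[$q$-Seymour Theorem]\label{thm:seymour}
For a perfect non-degenerate $q$-access structure $\S$, the following are equivalent.
\begin{enumerate}
\item $\S$ is a $q$-matroid port.
\item $\S$ is a generalized $q$-polymatroid port with information ratio less than $3/2$.
\item $\S$ satisfies (P1) and (P2).
\item Every non-degenerate minor of $\S$ of dimension at most three is a $q$-matroid port.
\end{enumerate}
\end{theorem}

\begin{proof}
A $q$-matroid port has $\rho(P_0)=1$ and hence $\sigma\le1$, so 1) implies 2). By Lemma~\ref{lem:failure}, 2) implies 3), and by Proposition~\ref{prop:construct}, 3) implies 1).

Conditions (P1) and (P2) pass to minors. Conversely, a failure of (P1) already occurs in the interval $[A,D+U]$, and a failure of (P2) in the interval $[A\cap U,D]$. These intervals have dimension at most three and meet both $\Gamma$ and $\A$. Applying the equivalence of 1) and 3) to the minors shows that 3) and 4) are equivalent.
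\end{proof}

\begin{remark}\label{rem:classical}
A $q$-access structure induces a classical access structure on $\P(P)$, in which a set of points is qualified if its span is in $\Gamma$. This classical structure can be a matroid port when $\S$ is not a $q$-matroid port. For instance, let $q\ge3$ and $\dim P=2$, and place at least two points in each of $\Gamma$ and $\A$. Then (P1) fails. The classical structure is nevertheless a port of a matroid of rank two, in which the points of $\Gamma$ are parallel to the secret and the other points are in general position.
\end{remark}

We now state the strengthened $q$-Brickell--Davenport theorem. Its uniqueness assertion is the analogue of Lehman's theorem \cite{Lehman}.

\begin{theorem}\label{thm:main}
Let $\S=\S_{P_0,P}(\M)$ be a perfect non-degenerate generalized $q$-polymatroid port with information ratio $\sigma$.
\begin{enumerate}
\item If $\sigma<3/2$, then $\S$ is a $q$-matroid port.
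\item If $\S$ is a $q$-matroid port, and in particular if $\sigma<3/2$, then
\begin{equation}\label{eq:approx}
r_\S(V)\le\frac{\rho(V)}{\rho(P_0)}\le r_\S(V)+(\sigma-1)\dim P\qquad\text{for all }V\le P.
\end{equation}
Every $q$-matroid that has port $\S$ at a one-dimensional secret space restricts to $(P,r_\S)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) is contained in Theorem~\ref{thm:seymour}. For 2), the same theorem gives (P1) and (P2), so $r_\S$ is defined. Put $e=f-r_\S$. By Lemma~\ref{lem:increments}, $e$ does not decrease along a cover whose lower space is in $\A$, and it increases by at most $\sigma-1$ along a cover whose upper space is in $\Gamma$.

We first prove that $e\ge0$. This is immediate on $\A$. Let $V\in\Gamma$, let $V_0$ be a maximal privacy subspace of $V$, and choose a chain $V_0\lessdot V_1\lessdot\cdots\lessdot V_j=V$. Then $V_1\in\Gamma$ and $e(V_1)\ge e(V_0)\ge0$. For $1\le i<j$, pick $v\in V_{i+1}\setminus V_i$. The space $V_0+\langle v\rangle$ is in $\Gamma$ and meets $V_i$ in $V_0$, so $w(V_i,V_{i+1})=0$. Thus $r_\S(V)=r_\S(V_1)$, and $e(V)\ge e(V_1)\ge0$.

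For the upper bound, let $V\in\A$ and let $G$ be minimal among the reconstructing spaces containing $V$. Every cover in $[V,G]$ has its lower space in $\A$, so $e(V)\le e(G)$. It therefore suffices to bound $e$ on $\Gamma$. Given $W\in\Gamma$, choose a minimal reconstructing space $G\le W$. The interval $[0,G]$ is principal, so all its covers have weight $1$ by Lemma~\ref{lem:principal}. Hence $r_\S(G)=\dim G$ and $e(G)\le(\sigma-1)\dim G$. Following a maximal chain from $G$ to $W$ gives $e(W)\le(\sigma-1)\dim W$. This proves \eqref{eq:approx}.

A $q$-matroid with port $\S$ at a one-dimensional secret space has secret rank $1$ and information ratio $1$. The last assertion follows by applying \eqref{eq:approx} to it.
\end{proof}

\begin{example}\label{ex:T}
Let $\dim P=3$ and fix $K\le P$ with $\dim K=2$. Let $\T$ be the perfect $q$-access structure whose privacy spaces are $0$ and the points of $K$. If $D\ne K$ is two-dimensional, then $[0,D]$ has $q$ middle spaces in $\Gamma$ and the middle space $Z=D\cap K\in\A$. Any other point $U$ of $K$ satisfies $Z+U=K\in\Gamma$. Thus (P1) fails, and $\T$ is not a $q$-matroid port.

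Set $f(0)=0$. Let $f$ equal $1$ on the points of $K$, $3/2$ on the other points, and $2$ on all larger spaces. Both $f$ and $g=f+\one_\A$ are monotone. For an incomparable pair containing a two-dimensional space, submodularity reduces to monotonicity. For two distinct points $p,p'$, it reads $f(p)+f(p')\ge2$ and $g(p)+g(p')\ge3$, and both inequalities hold. By Lemma~\ref{lem:extension}, $\T$ is a port with information ratio $3/2$. The threshold in Theorem~\ref{thm:main} is therefore sharp for every $q$.

No diamond of $\T$ has two middle spaces in each family, so its minors of dimension at most two satisfy (P1) and (P2). Hence the dimension three in Theorem~\ref{thm:seymour} cannot be lowered.
\end{example}

The error term in \eqref{eq:approx} is also attained. Take $\Gamma=\{P\}$ and $f(V)=\sigma\dim V$ in Lemma~\ref{lem:extension}, for any rational $\sigma\ge1$. Then $r_\S(V)=\dim V$, and the upper bound is an equality at $V=P$.

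\begin{corollary}\label{cor:ideal}
Let $\S_{P_0,P}(\M)$ be a perfect non-degenerate generalized $q$-polymatroid port with $\rho(p)\le\rho(P_0)$ for all $p\in\P(P)$. Then the normalized rank function defines a $q$-matroid on $P$. In particular, $\M|_P$ is a $q$-matroid for every perfect non-degenerate port with $\rho(P_0)=1$.
\end{corollary}

\begin{proof}
Here $\sigma=1$, so \eqref{eq:approx} gives $f=r_\S$. If $\rho(P_0)=1$, then the hypothesis on points follows from $\rho(p)\le\dim p$.
\end{proof}

A connected port is non-degenerate, so Corollary~\ref{cor:ideal} contains Theorem~\ref{thm:BDFH}. For classical polymatroids connectivity cannot be dropped in this way, since a participant in no minimal qualified set may be given any rank between $0$ and $1$.

\begin{corollary}\label{cor:whole}
Let $\M=(E,\rho)$ be a $q$-polymatroid and let $P_0\in\P(E)$ with $\rho(P_0)=1$. Suppose that $\S_{P_0,P}(\M)$ is non-degenerate for at least one complement $P$ of $P_0$. Then $\M$ is a $q$-matroid if and only if $\S_{P_0,P'}(\M)$ is perfect for every complement $P'$ of $P_0$.
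\end{corollary}

\begin{proof}
Every $X\le E$ either contains $P_0$ or lies in a complement of $P_0$. All the ports are thus perfect if and only if $\rho(P_0\,|\,X)\in\{0,1\}$ for all $X\le E$. This holds in a $q$-matroid. Conversely, assume that it holds, let $X\le E$, and put $V=(X+P_0)\cap P$. Then $V+P_0=X+P_0$, so
\[
\rho(X)=\rho(V)+\rho(P_0\,|\,V)-\rho(P_0\,|\,X).
\]
This is an integer by Corollary~\ref{cor:ideal}.
\end{proof}

\begin{example}\label{ex:complement}
No complement can be left out of Corollary~\ref{cor:whole}. Let $n=\dim E\ge2$ and fix a complement $Q$ of a point $P_0$. Put $\rho(Q)=n-3/2$, and $\rho(V)=\min\{\dim V,n-1\}$ for $V\ne Q$. This function is monotone and differs from a uniform $q$-matroid only at $Q$. If $V$ is incomparable with $Q$, then
\[
\rho(Q)+\rho(V)=n-3/2+\dim V\ge(n-1)+(\dim V-1)=\rho(Q+V)+\rho(Q\cap V).
\]
So $(E,\rho)$ is a $q$-polymatroid that is not a $q$-matroid. For every complement $P\ne Q$, its port has $\Gamma=\{P\}$ and is ideal, perfect and connected.
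\end{example}

\section{Ports of Rank-Metric Codes and Nested Coset Coding}\label{sec:codes}

In the port of a rank-metric code, the observations attached to the middle spaces of a diamond form a pencil of matrices. The total amount by which a pencil can drop in rank is bounded by the degree of a determinant. This gives inequalities that take all $q+1$ middle spaces into account.

\begin{lemma}\label{lem:pencil}
Let $\C\le\F_q^{n\times m}$ be a rank-metric code and let $\S_{P_0,P}(\M_\C)=(\Gamma,\A)$ be perfect, with normalized rank function $f$ and information ratio $\sigma$. Suppose that a diamond $[A,D]$ in $\L(P)$ has $s\ge1$ middle spaces in $\Gamma$ and $t\ge1$ in $\A$. Then there is $\theta\in[0,1]$ such that, for all middle spaces $Y\in\Gamma$ and $Z\in\A$,
\begin{enumerate}
\item $\sigma\ge s\theta+t(1-\theta)$;
\item $f(D)-f(Y)\ge\theta$;
\item $\sigma\ge1+(1-1/s)\bigl(f(Z)-f(A)\bigr)$.
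\end{enumerate}
\end{lemma}

\begin{proof}
Write $\rho=\rho_\C$ and $k=m\rho(P_0)$, and recall the subcodes $N_V$ from \eqref{eq:code}. Since $A\in\A$, the subcode $N_{A+P_0}$ has codimension $k$ in $N_A$. Choose a basis of $N_{A+P_0}$ and extend it to a basis of $N_A$. Write $D=A+\langle a,b\rangle$, and let $\Phi_1(\xi,\eta)$ be the matrix of the map $C\mapsto(\xi a+\eta b)C$ on $N_A$, with one column for each basis element. Its entries are linear forms in the indeterminates $\xi,\eta$. Let $\Phi_0$ consist of the columns belonging to $N_{A+P_0}$, and let $\gamma_i$ be the rank of $\Phi_i$ over $\F_q(\xi,\eta)$. As $\Phi_1$ has $k$ more columns than $\Phi_0$, we may write
\[
\gamma_1-\gamma_0=k(1-\theta),\qquad\theta\in[0,1].
\]

The middle spaces $V=A+\langle\alpha a+\beta b\rangle$ correspond to the points $(\alpha:\beta)$ of the projective line over $\F_q$. Let $\nu_i(V)$ be the rank of $\Phi_i(\alpha,\beta)$, and put $d_i(V)=\gamma_i-\nu_i(V)\ge0$. By \eqref{eq:code},
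\[
\nu_1(V)=m\rho(V\,|\,A)\le k\sigma,\qquad \nu_0(V)=m\rho(V\,|\,A+P_0).
\]
The difference $\nu_1(V)-\nu_0(V)=k-m\rho(P_0\,|\,V)$ is $k$ for $V\in\Gamma$ and $0$ for $V\in\A$. Therefore
\begin{equation}\label{eq:drops}
d_0(V)=d_1(V)+k\theta\quad(V\in\Gamma),\qquad d_1(V)=d_0(V)+k(1-\theta)\quad(V\in\A).
\end{equation}

Consider a non-singular $\gamma\times\gamma$ matrix of linear forms in $\xi,\eta$. If it has corank $d$ at $(\alpha:\beta)$, then column operations over $\F_q$ make $d$ of its columns divisible by $\beta\xi-\alpha\eta$. Its determinant is then divisible by $(\beta\xi-\alpha\eta)^d$. Since the determinant has degree $\gamma$, the coranks at the different points sum to at most $\gamma$.

Apply this first to a non-singular $\gamma_0\times\gamma_0$ submatrix of $\Phi_0$, whose corank at $V$ is at least $d_0(V)$. Next, choose $\gamma_0$ independent columns of $\Phi_0$, extend them to $\gamma_1$ independent columns of $\Phi_1$, and select $\gamma_1$ rows giving a non-singular matrix. Its corank at $V$ is at least $d_1(V)$. It is also at least $d_0(V)$, because the $\gamma_0$ columns chosen first have rank at most $\nu_0(V)$ there. Summing over the middle spaces, we obtain
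\begin{equation}\label{eq:degree}
\sum_Vd_0(V)\le\gamma_0,\qquad\sum_V\max\{d_0(V),d_1(V)\}\le\gamma_1.
\end{equation}

By \eqref{eq:drops}, the second sum is at least $d_1(Y)+sk\theta+tk(1-\theta)$. Hence
\[
k\sigma\ge\nu_1(Y)=\gamma_1-d_1(Y)\ge k\bigl(s\theta+t(1-\theta)\bigr),
\]
which proves 1). The matrix $\Phi_0$ annihilates $N_{D+P_0}$, so $\gamma_0\le m\rho(D\,|\,A+P_0)$. It follows that
\[
k\theta\le d_0(Y)\le m\rho(D\,|\,A+P_0)-m\rho(Y\,|\,A+P_0)=m\rho(D\,|\,Y+P_0)\le m\rho(D\,|\,Y),
\]
which proves 2). Finally, by the first inequality in \eqref{eq:degree}, some middle space $Y'\in\Gamma$ has $d_0(Y')\le\gamma_0/s$. Then
\[
k\sigma\ge\nu_1(Y')=k+\nu_0(Y')\ge k+(1-1/s)\gamma_0.
\]
Since $\gamma_0\ge\nu_0(Z)=\nu_1(Z)=k(f(Z)-f(A))$, this proves 3).
\end{proof}

\begin{theorem}\label{thm:linear}
Let $\C\le\F_q^{n\times m}$ be an $\F_q$-linear rank-metric code, and let $\S=\S_{P_0,P}(\M_\C)$ be a perfect non-degenerate generalized $q$-polymatroid port with information ratio $\sigma<2-1/q$. Then $\S$ is a $q$-matroid port, and \eqref{eq:approx} holds.
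\end{theorem}

\begin{proof}
Suppose that $\S$ is not a $q$-matroid port. By Theorem~\ref{thm:seymour} and Lemma~\ref{lem:failure}, some diamond satisfies \eqref{eq:failure}. We apply Lemma~\ref{lem:pencil} to it, noting that $s+t=q+1$.

If $s,t\ge2$, then part 1) gives $\sigma\ge2$. If $t=1$, then $s=q$, and part 3) together with \eqref{eq:failure} gives $\sigma\ge2-1/q$. If $s=1$, then $t=q$, and part 2) together with \eqref{eq:failure} gives $\theta\le\sigma-1$. By part 1),
\[
\sigma\ge q-(q-1)\theta\ge q-(q-1)(\sigma-1),
\]
that is, $q\sigma\ge2q-1$. Each case contradicts $\sigma<2-1/q$. Thus $\S$ is a $q$-matroid port, and \eqref{eq:approx} follows from Theorem~\ref{thm:main}.
\end{proof}

\begin{proposition}\label{prop:sharp}
For every prime power $q$, the structure $\T$ of Example~\ref{ex:T} is a port of a rank-metric code $\C\le\F_q^{4\times4q}$, with $\dim P_0=1$ and information ratio $2-1/q$. Hence the threshold in Theorem~\ref{thm:linear} is sharp.
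\end{proposition}

\begin{proof}
Let $K=\F_{q^2}$, regarded as a two-dimensional $\F_q$-space, and write $\bar u=u^q$ for $u\in K$. Put $P=K\oplus\F_q$ and $P_0=\F_q$. For $(u,z)\in P$, define a $q\times q$ matrix $M(u,z)$ over $K$ by
\[
M(u,z)\,y=(uy_1-zy_2,\ \ldots,\ uy_{q-1}-zy_q,\ uy_q-\bar uy_1),\qquad y\in K^q.
\]
Its determinant is $u^q-z^{q-1}\bar u=\bar u(1-z^{q-1})$. So $M(u,0)$ is invertible for $u\ne0$. For $z\ne0$ the determinant vanishes while the first $q-1$ rows are independent, so $M(u,z)$ has rank $q-1$.

For $v=(c,u,z)\in P_0\oplus P$ and $x,y\in K^q$, set
\[
T_v(x,y)=\bigl(M(u,z)y+\bar ux,\ (c+z)x\bigr)\in K^{2q}\cong\F_q^{4q}.
\]
This expression is $\F_q$-linear in $v$ and in $(x,y)$. After identifying $P_0\oplus P$ with $\F_q^4$, we can therefore write $T_v(x,y)=vC(x,y)$, where the matrices $C(x,y)$ form a code $\C\le\F_q^{4\times4q}$. With $m=4q$, the number $m\rho_\C(V)$ is the $\F_q$-rank of the map $(x,y)\mapsto(T_v(x,y))_{v\in V}$.

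The space $P_0$ observes exactly $x$, so $m\rho_\C(P_0)=2q$. A point of $K$ observes $M(u,0)y+\bar ux$ with $u\ne0$. This map has rank $2q$, and together with $x$ it has rank $4q$, so the point is a privacy space. A point of $P$ outside $K$ has $z\ne0$, and its observation is equivalent to $(x,M(u,z)y)$. Such a point is reconstructing, and its map has rank $2q+2(q-1)$.

The space $K$ observes
\[
M(u,0)y+\bar ux=uy+\bar u\bigl(x-(0,\ldots,0,y_1)\bigr)\qquad\text{for all }u\in K.
\]
The values at $u=1$ and at any $u\notin\F_q$ determine $y$ and $x$, since $\bar u\ne u$ for the latter. So $K$ is reconstructing. Every other subspace of $P$ of dimension at least two contains a point outside $K$. The port is thus $\T$, and its information ratio is $(4q-2)/(2q)=2-1/q$.
\end{proof}

We finish with the consequence for network coding. Let $\C_2\lneq\C_1\le\F_q^{n\times m}$ be rank-metric codes and identify $\C_1/\C_2$ linearly with $\F_q^\ell$. In nested coset coding, a uniform message $x\in\F_q^\ell$ is sent as a uniform element $C$ of the corresponding coset, and a wiretapper sees $BC$ for some matrix $B$ over $\F_q$ with $n$ columns. Entropies are taken to base $q$. Let $h=\max_{b\in\F_q^n}H(bC)$ be the largest entropy of a single packet, so that $h\le m$.

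\begin{corollary}\label{cor:coset}
Suppose that $I(x;BC)\in\{0,\ell\}$ for every $B$, and that $h<(2-1/q)\ell$. Then the spaces $\rowsp(B)$ with $I(x;BC)=\ell$ are the reconstructing spaces of a $q$-matroid port $\S$, and for every $B$,
\[
0\le H(BC)-\ell\,r_\S(\rowsp(B))\le n(h-\ell).
\]
For every $q$, the first conclusion can fail when $h=(2-1/q)\ell$.
\end{corollary}

\begin{proof}
We pad the code as in \cite[Section III]{BDFH}. Above each $C\in\C_1$, place the $\ell\times m$ matrix all of whose columns equal the message encoded by $C$. This gives a code $\D\le\F_q^{(\ell+n)\times m}$. Let $P_0$ and $P$ be spanned by the first $\ell$ and the last $n$ standard basis vectors. The matrix $C$ is uniform on $\C_1$, so the entropy of a linear function of $C$ is the rank of that function. For $V=\rowsp(B)\le P$ we thus have
\[
m\rho_\D(V)=H(BC),\qquad m\rho_\D(V+P_0)=H(x,BC).
\]
The port $\S_{P_0,P}(\M_\D)$ is therefore perfect and non-degenerate, with information ratio $h/\ell$, and Theorem~\ref{thm:linear} applies. For the last assertion, let $\C_1$ consist of the three rows belonging to $P$ in the code of Proposition~\ref{prop:sharp}, and let $\C_2$ be the subcode given by $x=0$.
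\end{proof}

\begin{remark}\label{rem:nonlinear}
Lemmas~\ref{lem:increments} and~\ref{lem:failure} use only monotonicity and submodularity on the spaces $V$ and $V+P_0$ with $V\le P$, and they remain valid for real ranks. They therefore apply to the entropies $H(BC)$ and $H(x,BC)$ of an arbitrary, possibly non-linear, encoding. Suppose that $H(x)>0$, that $C$ determines $x$, and that each $BC$ either determines $x$ or is independent of it. Then $h<\frac32H(x)$ forces the access structure to be a $q$-matroid port.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

We have determined how far the $q$-Brickell--Davenport theorem extends beyond ideal ports. A perfect non-degenerate $q$-access structure that is not a $q$-matroid port requires information ratio at least $3/2$ in any $q$-polymatroid, and at least $2-1/q$ in any $\F_q$-linear rank-metric code. The structure $\T$ attains both values. In every case the obstruction is present in a minor of dimension at most three.

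For non-linear encodings, Remark~\ref{rem:nonlinear} and Proposition~\ref{prop:sharp} place the threshold between $3/2$ and $2-1/q$. This settles it for $q=2$, but we do not know its value for $q\ge3$. The entropic $q$-polymatroids of \cite{Dinesen} provide a setting for this question. Our results also leave open whether the $q$-matroid $(P,r_\S)$ in Theorem~\ref{thm:linear} is representable when $\sigma>1$. Finally, we have assumed throughout that each observation leaks everything or nothing. It would be useful to have a similar local description for ports with intermediate levels of leakage.

\begin{thebibliography}{99}

\bibitem{CaiYeung}
N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp.~424--435, 2011.

\bibitem{SilvaKschischang}
D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~1124--1135, 2011.

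\bibitem{BD}
E.~F. Brickell and D.~M. Davenport, ``On the classification of ideal secret sharing schemes,'' \emph{J. Cryptology}, vol.~4, pp.~123--134, 1991.

\bibitem{Lehman}
A.~Lehman, ``A solution of the Shannon switching game,'' \emph{J. Soc. Indust. Appl. Math.}, vol.~12, no.~4, pp.~687--725, 1964.

\bibitem{Seymour}
P.~D. Seymour, ``A forbidden minor characterization of matroid ports,'' \emph{Quart. J. Math.}, vol.~27, no.~4, pp.~407--413, 1976.

\bibitem{MFP}
J.~Mart\'i-Farr\'e and C.~Padr\'o, ``On secret sharing schemes, matroids and polymatroids,'' \emph{J. Math. Cryptol.}, vol.~4, no.~2, pp.~95--120, 2010.

\bibitem{ISIT}
J.~V. Dinesen, E.~Byrne, R.~Freij-Hollanti, and C.~Hollanti, ``Secret sharing in the rank metric,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025, arXiv:2504.18294.

\bibitem{BDFH}
E.~Byrne, J.~V. Dinesen, R.~Freij-Hollanti, and C.~Hollanti, ``A $q$-polymatroid framework for information leakage in secure linear network coding,'' arXiv:2601.07567, 2026.

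\bibitem{JP}
R.~Jurrius and R.~Pellikaan, ``Defining the $q$-analogue of a matroid,'' \emph{Electron. J. Combin.}, vol.~25, no.~3, 2018.

\bibitem{GJLR}
E.~Gorla, R.~Jurrius, H.~H. L\'opez, and A.~Ravagnani, ``Rank-metric codes and $q$-polymatroids,'' \emph{J. Algebraic Combin.}, vol.~52, pp.~1--19, 2020.

\bibitem{Shiromoto}
K.~Shiromoto, ``Codes with the rank metric and matroids,'' \emph{Des. Codes Cryptogr.}, vol.~87, pp.~1765--1776, 2019.

\bibitem{BCJ}
G.~Bollen, H.~Crapo, and R.~Jurrius, ``The Tutte $q$-polynomial,'' arXiv:1707.03459, 2017.

\bibitem{BoniniDinesen}
M.~Bonini and J.~V. Dinesen, ``Almost affine vector rank-metric codes,'' arXiv:2605.28072, 2026.

\bibitem{Dinesen}
J.~V. Dinesen, ``Entropic $q$-polymatroids and representability by rank-metric codes,'' arXiv:2612.29205, 2026.

\bibitem{CeriaJurrius}
M.~Ceria and R.~Jurrius, ``The direct sum of $q$-matroids,'' arXiv:2109.13637, 2021.

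\bibitem{IKS}
K.~Imamura, S.~Kawabuchi, and K.~Shiromoto, ``On the one-dimensional extensions of $q$-matroids,'' arXiv:2503.06830, 2025.

\bibitem{Csirmaz}
L.~Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol.~10, pp.~223--231, 1997.

\end{thebibliography}

\end{document}
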